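# From One Direction to Many: The Critical Sample Size of Averaged Zeroth-Order Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic objective, the average of a Gaussian zeroth-order (ZO) method equals its first-order (FO) counterpart, even with one random direction per step. We ask how many directions $t$ the average needs in order to converge at a dimension-free rate on every smooth strongly convex function on $\mathbb R^n$, when the FO parameters are left unchanged. For the three-parameter momentum family, we prove that the critical value of $n/t$ lies between $\Gamma-1$ and $\Gamma$, where $\Gamma$ is an explicit rational function of the parameters. Both ends are sharp. With step size $1/L$, the upper end is attained: gradient descent needs $n+O(1)$ directions, and Nesterov's method needs about $5n$ on ill-conditioned problems. The lower end is approached by Nesterov's method with short steps. No accelerated tuning of that method works with fewer than $(1-o(1))n$ directions, although about $n/2$ can give mean-square stability on all quadratics. The obstruction is a convex function that turns sampling noise into a periodic motion lasting exponentially many iterations.

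## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f\in\mathcal F_n,\tag{1}$$
where $\mathcal F_n$ is the class of $\beta$-strongly convex functions with $L$-Lipschitz gradients, $0<\beta<L$. An FO algorithm for (1) becomes a ZO algorithm when each gradient is replaced by an average of $t$ Gaussian finite differences [NS17]. We study how large $t$ must be for the expected iterate to converge.

*Motivation:* Farzin, Braun and Shames [FBS26] view the expected iterates of ZO gradient descent (GD), heavy ball (HB) and Nesterov's accelerated gradient (NAG) as perturbed FO trajectories. Using input-to-state stability (ISS), they obtain dimension-free decay with dimension-free step sizes, provided that $t$ is large enough. They leave open whether the evaluation cost must then depend on $n$.

*The missing threshold:* Quadratics cannot decide this question. Their gradients are affine, so the expected ZO iterate is the FO iterate for every $t$, however wildly the individual runs behave. Oracle lower bounds such as [WZZ+26] concern the error of a run, and so do not decide it either. One has to determine how much of this cancellation survives on non-quadratic functions, and whether such functions create instabilities of their own.

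*Related work:* The Gaussian oracle has relative variance $\sigma^2=(n+1)/t$. The closest convergence result is that of Gupta, Siegel and Wojtowytsch [GSW24]. They show that NAG remains accelerated if $\sigma^2<1$ and the step size satisfies $hL\le(1-\sigma^2)/(1+\sigma^2)$, a condition that allows no noise at $h=1/L$. Schemes with a third parameter tolerate any $\sigma$ after retuning [NS17, VBS19, GSW24]. On quadratics, limitations of stochastic momentum appear in [KNJK18, LB20], noise amplification is computed in [MRJ21, VL21], and mean-square stability of ZO methods is studied in [SZL+26].

Our Lyapunov functions are of the type used in [LRP16, CHVL18, VL21]. Our periodic counterexample builds on the idea of realising a cycle by convex interpolation [THG17, GTD23]. With exact gradients, [PT26] identifies a lookahead of one half as the boundary between acceleration and divergence. Theorem 5 shows how sampling noise moves that boundary.

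*Contributions:*

(i) For every stable method in the three-parameter momentum family, we locate the critical value of $n/t$ in an explicit interval $[\Gamma-1,\Gamma]$. Neither end can be improved (Theorem 1).

(ii) We determine the critical number of directions up to an additive constant for GD, for HB with moderate steps, for NAG with $h\ge1/L$, and for the robust and triple momentum methods. Above it, the method converges in mean square. Below it, even the average can diverge exponentially (Theorems 2 and 3).

(iii) We show that NAG with its standard tuning keeps its classical rate with $(5+o(1))n$ directions as $n$ and $L/\beta$ grow. The constant $5$ is optimal (Theorems 3 and 4).

(iv) We construct objectives on which the average stalls for $e^{\Omega(n)}$ iterations, at parameters where every quadratic is mean-square stable. It follows that $n$ is the exact asymptotic threshold for accelerating NAG by any tuning (Theorem 5 and Corollary 1).

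*Outline:* Section 2 defines the dynamics and the oracle. Section 3 states the results, Section 4 evaluates them for standard methods, and Section 5 concludes. All proofs are in the appendices.

*Notation:* We write $\kappa=L/\beta$, $x^*$ for the minimiser, $\|\cdot\|$ for the Euclidean norm, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The $i$th coordinate of $x$ is $x^{(i)}$, and $\Delta a_k=a_{k+1}-a_k$. Small matrices act blockwise on pairs of vectors in $\mathbb R^n$.

## 2 Preliminaries

### 2.1 Momentum methods and averaged dynamics

Fix a step size $h>0$, a momentum $b\in[0,1)$ and a lookahead $c\ge0$. The ZO method is
$$y_k=x_k+c(x_k-x_{k-1}),\qquad x_{k+1}=x_k+b(x_k-x_{k-1})-h\,g_\mu(y_k),\tag{2}$$
with the oracle $g_\mu$ of Section 2.2. GD has $b=c=0$, HB has $c=0$, and NAG has $c=b$. We put $s=hL$ and assume throughout that
$$s(1+2c)<2(1+b).\tag{3}$$
This is exactly the condition for the FO method to converge on all quadratics in $\mathcal F_n$.

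Let $v_k=x_k-x_{k-1}$. We use the state $z_k=(y_k,v_k)$, the equilibrium $z^e=(x^*,0)$ and the average $\bar z_k=Ez_k$. The initial state is deterministic.

**Definition 1 (Critical ratio).** A number $\rho\ge0$ is *admissible* if there are $M$, $n_0$ and $\nu\in(0,1)$ such that
$$\|\bar z_k-z^e\|\le M\nu^k\|z_0-z^e\|+M\mu n^{3/2}\tag{4}$$
for all $n\ge n_0$, all $t$ with $n/t\le\rho$, and all $f\in\mathcal F_n$, $z_0$, $\mu\ge0$ and $k\ge0$. The *critical ratio* $\Gamma^\star$ is the supremum of the admissible numbers.

Thus (4) is an ISS estimate for the average, with a dimension-free transient and the smoothing parameter as input. Our negative results hold for arbitrarily small $\mu$, so the form of the last term does not affect them.

### 2.2 The Gaussian oracle

At each step we draw fresh independent $u_1,\dots,u_t\sim\mathcal N(0,\mathrm I)$ and set
$$g_\mu(y)=\frac1t\sum_{i=1}^t\frac{f(y+\mu u_i)-f(y)}{\mu}\,u_i .$$
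For $\mu=0$ we use the limit $g_0(y)=W\nabla f(y)$, where $W=t^{-1}\sum_iu_iu_i^\top$. In both cases $Eg_\mu(y)=E\nabla f(y+\mu u_1)$ [NS17]. We write $\sigma^2=(n+1)/t$.

**Lemma 1.** *Let $g=\nabla f(y)$ and $\xi=(W-\mathrm I)g$, and write $g_\mu(y)=g+\xi+R$.*

*(i) $E\xi=0$, $E\|\xi\|^2=\sigma^2\|g\|^2$, and $\|R\|_{L^2}\le2\mu Ln^{3/2}$.*

*(ii) Let $n/t$ stay in a compact subset of $(0,\infty)$, let $g\ne0$, and let $w$ be a unit vector. Then $\langle w,\xi\rangle/\|g\|$ and $\|\xi\|^2/\|g\|^2$ have variance $O(1/n)$. Each deviates from its mean by more than a fixed positive amount with probability $e^{-\Omega(n)}$. Also, $\|R\|\le4\mu Ln^{3/2}$ except with probability $e^{-\Omega(n)}$.*

The next lemma reduces convergence to a bound on the gradients when $\mu=0$.

**Lemma 2.** *Let $\sigma^2\le\rho$.*

*(i) Suppose that, for $\mu=0$ and all $z_0$, $\sum_kE\|\nabla f(y_k)\|^2\le C\|z_0-z^e\|^2$. Then, for $\mu=0$, $\|z_k-z^e\|_{L^2}\le M_0\nu_0^k\|z_0-z^e\|$ with $\nu_0<1$.*

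*(ii) Such an exponential bound implies, for every $\nu\in(\nu_0,1)$ and all $\mu\ge0$,*
$$\|z_k-z^e\|_{L^2}\le M\nu^k\|z_0-z^e\|+M\mu n^{3/2}.\tag{5}$$

*The new constants depend only on the given ones and on $h,b,c,\beta,L,\rho$.*

By Jensen's inequality, (5) implies (4).

## 3 The critical number of directions

Define
$$\Gamma=\Gamma(s)=\frac{(1-b+sc)\,\bigl(2(1+b)-s(1+2c)\bigr)}{s\,\bigl(1+b+sc(1+2c)\bigr)},\tag{6}$$
and consider the two parameter conditions
$$\text{(A)}\quad s\bigl(1+c(1-b)\bigr)\le1-b^2,\qquad\qquad\text{(B)}\quad sc\ge b.$$

**Theorem 1.** *Every method (2) satisfying (3) has*
$$\Gamma-1\le\Gamma^\star\le\Gamma .$$
*If (A) or (B) holds, then $\Gamma^\star=\Gamma$. The constant $1$ cannot be replaced by a smaller one, even for NAG.*

Theorem 1 follows from the more precise statements below.

### 3.1 Convergence and divergence

**Theorem 2.** *Let $\rho<\Gamma$ if (A) or (B) holds, and let $\rho<\Gamma-1$ otherwise. There are $M$ and $\nu<1$, depending only on $h,b,c,\beta,L,\rho$, such that (5) holds for all $f\in\mathcal F_n$ whenever $(n+1)/t\le\rho$.*

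**Theorem 3.** *There is a constant $C_0=C_0(s,b,c)$ with the following property. If $n\ge\Gamma t+C_0$, then for every sufficiently small $\eta>0$ the function*
$$f_\eta(x)=\frac{L-3\eta}{2}\|x\|^2+\eta\,x^{(1)}\|x\|$$
*belongs to $\mathcal F_n$. On this function, for every start $x_{-1}=x_0\ne0$ and all sufficiently small $\mu\ge0$,*
$$\limsup_{k\to\infty}\|\bar z_k-z^e\|^{1/k}>1 .$$

Under (A) or (B), the transition therefore occurs at $t=n/\Gamma+O(1)$. The term $x^{(1)}\|x\|$ turns the spread of the iterates into a drift of their mean. An arbitrarily small multiple of it destroys the cancellation seen on quadratics.

### 3.2 Nesterov's accelerated gradient

For $h=1/L$, NAG satisfies (B), and $1/\Gamma=1+2b+2b^2$. This tends to $5$ as $b\to1$. Asymptotically the same number of directions already preserves the classical accelerated rate.

**Theorem 4.** *Let $s\le1$, $r=\sqrt{h\beta}$ and $b=c=(1-r)/(1+r)$. If*
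$$\frac{n+1}{t}\le(1-r)\max\Bigl\{\frac15,\;1-s\Bigr\},$$
*then for $\mu=0$ and every $f\in\mathcal F_n$,*
$$E\|z_k-z^e\|^2\le C(1-r)^k\|z_0-z^e\|^2,$$
*where $C$ depends only on $r$. For $\mu>0$, (5) holds with every $\nu\in(\sqrt{1-r},1)$.*

### 3.3 Cycles sustained by sampling noise

If $b\to1$ and then $s\to0$, with $c>0$ fixed, then $\Gamma\to2c$. Every quadratic is mean-square stable when $\sigma^2<\Gamma$ (Remark 1). On general objectives, a full unit of this margin is lost.

**Theorem 5.** *Fix $s_0,c_0,\rho>0$ with $2c_0-1<\rho<2c_0$. There is $\epsilon>0$ such that the following holds whenever*
$$hL\ge s_0,\qquad h\beta\le\epsilon,\qquad 1-\epsilon\le b<1,\qquad|c-c_0|\le\epsilon .$$
*There is $\delta>0$ such that, for all large $n$ and $t=\lceil n/\rho\rceil$, some $f\in\mathcal F_n$ and some $z_0$ with $\|z_0-z^e\|\le1/\delta$ satisfy*
$$\|\bar z_k-z^e\|\ge\delta\qquad\text{for all }k\le e^{\delta n}\text{ and all }0\le\mu\le\delta n^{-3/2}.$$
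*In particular, $\Gamma^\star\le\rho$.*

The objective works like a heat engine. Three coordinates follow a closed curve, and their position sets the curvature in the other $n-3$ coordinates. The gradient, and hence the sampling noise, is large only while that curvature is high. As the curvature falls, the energy deposited by the noise passes to the three moving coordinates. If $\rho>2c_0-1$, this can pay for their dissipation.

**Corollary 1.** *Consider NAG tunings, indexed by $\kappa\to\infty$, whose FO rate on all quadratics in $\mathcal F_n$ is $1-\Omega(\kappa^{-1/2})$. Then $\limsup_{\kappa\to\infty}\Gamma^\star\le1$. Conversely, for every $\rho<1$, some such tuning satisfies (5) with $\nu=1-\Omega(\kappa^{-1/2})$ whenever $\sigma^2\le\rho$.*

For $\mu=0$, the converse is already contained in [GSW24]. The first assertion shows that their threshold $\sigma^2=1$ is optimal for dimension-free estimates valid from every initial state. Quadratics alone would suggest the threshold $2$.

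## 4 Examples

The following values are obtained from (6).

| Method | Case | Critical $t/n$ |
|---|---|---|
| GD, any stable step | (B) | $s/(2-s)$ |
| GD, $h=1/L$ | (B) | $1$ |
| GD, $h=2/(L+\beta)$ | (B) | $\kappa$ |
| HB, $s\le1-b^2$ | (A) | $\dfrac{s(1+b)}{(1-b)(2+2b-s)}$ |
| NAG, $h=1/L$ | (B) | $1+2b+2b^2$ |
| Robust momentum [CHVL18], where $sc=b$ | (B) | $\dfrac{s(1+2b)+2b^2}{2-s}$ |
| Triple momentum, its fastest member | (B) | $(8+o(1))\sqrt\kappa$ |

The parameter conditions in Lemmas 2–4 of [FBS26] force $s<1/2$ and $c\le b<1/8$. They therefore imply (A), and $\Gamma^\star=\Gamma$ throughout the range covered by those lemmas.

The quadratic experiment in [FBS26] has $n=1000$ and $L=200$. At $h=10^{-4}$, the reported runs diverge for $t=1$ and converge for $t=25$. Here $\Gamma=99$, so Theorem 2 shows that $t=11$ suffices on the whole class.

## 5 Conclusion and future directions

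With fixed FO parameters, convergence of the averaged ZO iterate requires a number of directions proportional to the dimension. We found the constant exactly under (A) or (B). For the whole family, non-quadratic objectives lower the tolerable value of $n/t$ by at most one from its quadratic mean-square value, and this bound is sharp.

Outside (A) and (B), we have not determined $\Gamma^\star$ for each individual tuning, and the bound $\Gamma^\star\ge\Gamma-1$ is empty when $\Gamma\le1$. It also remains open whether the stalling in Theorem 5 can be reached from a start at rest, and how large $\kappa$ must be for it to occur.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** For $\|g\|=1$, condition on the numbers $\langle u_i,g\rangle$. This shows that $\xi$ has the law of
$$(X-1)g+\sqrt{X/t}\;\zeta,$$
where $X\sim\chi_t^2/t$ and $\zeta\sim\mathcal N(0,\mathrm I-gg^\top)$ are independent. The assertions about $\xi$ follow from the moments and tails of Gaussian and chi-squared variables.

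Smoothness gives $\|R\|\le\frac{\mu L}{2t}\sum_i\|u_i\|^3$. Now use $E\|u_i\|^6=n(n+2)(n+4)\le15n^3$ and $P(\|u_i\|>2\sqrt n)=e^{-\Omega(n)}$. ∎

**Proof of Lemma 2.** Translate so that $z^e=0$.

(i) We have $\|y_k\|\le\|\nabla f(y_k)\|/\beta$ and
$$\|v_{k+1}\|_{L^2}\le b\|v_k\|_{L^2}+h\sqrt{1+\rho}\,\|\nabla f(y_k)\|_{L^2}.$$
Hence $U(z_0)=\sum_kE\|z_k\|^2$ satisfies $\|z\|^2\le U(z)\le C'\|z\|^2$. The Markov property gives
$$EU(z_1)=U(z_0)-\|z_0\|^2\le(1-1/C')U(z_0).$$
Iterating proves the claim.

(ii) Run the methods with parameters $\mu$ and $0$ from the same state and with the same directions. Since $E\|Wd\|^2\le(1+\rho)\|d\|^2$, one step with $\mu=0$ is Lipschitz in $L^2$ with a dimension-free constant. By Lemma 1, the runs differ after $K$ steps by at most $C_K\mu n^{3/2}$ in $L^2$. Choose $K$ with $M_0\nu_0^K\le\nu^K$. Then
$$\|z_{k+K}\|_{L^2}\le\nu^K\|z_k\|_{L^2}+C_K\mu n^{3/2}.$$
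Iterate, and use the same comparison for the last incomplete block. ∎

## Appendix B. Proofs of Sections 3.1 and 3.2

From now on we replace $f$ by $hf$. The step size becomes $1$, the smoothness constant $s$, and the strong convexity constant $h\beta$. Put $a=b-c(1-b)$ and $\tilde g_k=g_\mu(y_k)$. Then
$$\Delta y_k=av_k-(1+c)\tilde g_k,\qquad v_{k+1}=bv_k-\tilde g_k,\qquad b\,\Delta y_k=av_{k+1}-c\tilde g_k .\tag{7}$$
For any $\lambda$, we can write this as $z_{k+1}=A_\lambda z_k-B(\tilde g_k-\lambda y_k)$, where
$$A_\lambda=\begin{pmatrix}1-(1+c)\lambda&a\\-\lambda&b\end{pmatrix},\qquad B=\begin{pmatrix}1+c\\1\end{pmatrix}.$$
We also put $C_\lambda=(\lambda\;\;0)$.

### B.1 One-step inequalities

In this subsection, $\mu=0$, $x^*=0$ and $f(0)=0$. Write
$$f_k=f(y_k),\quad g_k=\nabla f(y_k),\quad G_k=\|g_k\|^2,\quad J_k=\langle g_k,v_k\rangle,\quad\xi_k=\tilde g_k-g_k,$$
and let $E_k$ denote expectation given $z_k$. We use the inequality [Nes18, Thm. 2.1.5]
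$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\frac1{2s}\|\nabla f(y')-\nabla f(y)\|^2.\tag{8}$$
Taking one of the two points to be the minimiser gives
$$\frac{G_k}{2s}\le f_k\le\langle g_k,y_k\rangle-\frac{G_k}{2s}.\tag{9}$$

The vector $w_k=(1-b)y_k+av_k$ satisfies $w_{k+1}=w_k-\tilde g_k$. Expanding squares, and using (9) and the descent lemma, we obtain
$$E_k\Delta\|w_k\|^2\le-2aJ_k+\bigl(1+\sigma^2-2(1-b)/s\bigr)G_k,\tag{10}$$
$$E_k\Delta\|v_k\|^2=-(1-b^2)\|v_k\|^2-2bJ_k+(1+\sigma^2)G_k,\tag{11}$$
$$2E_k\Delta f_k\le2aJ_k-2(1+c)G_k+s\bigl[a^2\|v_k\|^2-2a(1+c)J_k+(1+c)^2(1+\sigma^2)G_k\bigr].\tag{12}$$
Applying (8) to $y_k,y_{k+1}$ in both orders, and using (7), gives
$$-2E_k\Delta f_k\le-2aJ_k+2(1+c)G_k-s^{-1}E_k\|\Delta g_k\|^2,\tag{13}$$
$$2bE_k\Delta f_k\le E_k\bigl[2aJ_{k+1}-c(G_k+G_{k+1})-2c\langle\Delta g_k,\xi_k\rangle+(c-b/s)\|\Delta g_k\|^2\bigr].\tag{14}$$
Finally, $y_{k+1}=E_ky_{k+1}-(1+c)\xi_k$ and $E_k\xi_k=0$, so
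$$-E_k\langle\Delta g_k,\xi_k\rangle=-E_k\langle g_{k+1}-\nabla f(E_ky_{k+1}),\xi_k\rangle\le s(1+c)\sigma^2G_k.\tag{15}$$

**Proof of Theorem 2.** In each case we find a function of the state with $0\le V_k\le C\|z_k\|^2$ and $E_k\Delta V_k\le-C^{-1}G_k$, uniformly for $\sigma^2\le\rho$. Summation and Lemma 2 then give (5). Put $K=1+b+sc(1+2c)$. Expanding (6) gives
$$K(1+\Gamma)=\frac2s\bigl(1-b^2+sb(1+2c)\bigr).\tag{16}$$

*Case (A).* Let $\alpha=1-s(1+c(1-b))/(1-b^2)\ge0$ and
$$V_k=2f_k+\frac{sa^2}{1-b^2}\|v_k\|^2+\alpha\|w_k\|^2.\tag{17}$$
Combine (10)–(12) with the corresponding weights. The terms in $\|v_k\|^2$ cancel. So do the terms in $J_k$, because $(1+c)(1-b^2)+ab=1+c(1-b)$. The coefficient of $(1+\sigma^2)G_k$ is
$$s(1+c)^2+\frac{sa^2}{1-b^2}+\alpha=\frac K{1+b}.$$
By (16), the remaining coefficient of $G_k$ is
$$-2(1+c)-\frac{2\alpha(1-b)}s=-\frac{K(1+\Gamma)}{1+b}.$$
Hence
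$$E_k\Delta V_k\le-\frac K{1+b}(\Gamma-\sigma^2)G_k.\tag{18}$$

For the other two cases, put $m=1-b+sc$ and $\gamma=\max\{sc-b,0\}$. Condition (3) gives $\gamma<1$. Define
$$V_k=2(b-\gamma)f_k-2aJ_k+cG_k+(1-\gamma)\|w_k\|^2 .$$
Since $aJ_k=\langle g_k,w_k\rangle-(1-b)\langle g_k,y_k\rangle$, completing the square in $w_k$ and using (9) gives
$$V_k\ge\Bigl(\frac{1-\gamma+m}s-\frac1{1-\gamma}\Bigr)G_k.\tag{19}$$

*Case (B).* Here $m=1+\gamma$, and (3) reads $s<2(1-\gamma)$. Thus $V_k\ge0$. Add (14), $\gamma$ times (13), and $1-\gamma$ times (10). The terms in $\|\Delta g_k\|^2$ cancel, and (15) gives
$$E_k\Delta V_k\le\Bigl[-2c+2\gamma(1+c)+2sc(1+c)\sigma^2+(1-\gamma)\Bigl(1+\sigma^2-\frac{2(1-b)}s\Bigr)\Bigr]G_k=-K(\Gamma-\sigma^2)G_k .$$

*Remaining case.* Here $\gamma=0$, $d:=sc<b$ and $m<1$. The failure of (A) gives $s>(1-b)(1+b-d)>1-b$. Put $D=d^2/(1-m)$. By Young's inequality, the last two terms inside the brackets in (14) sum to at most $D\|\xi_k\|^2/s$. Adding (10) gives
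$$E_k\Delta V_k\le-\frac{s+D}s(\hat\Gamma-\sigma^2)G_k,\qquad\hat\Gamma=\frac{2m-s}{s+D}.$$
We claim that $\hat\Gamma+1\ge\Gamma$. In the present variables,
$$\hat\Gamma+1=\frac{2m+D}{s+D},\qquad\Gamma=\frac{m(4-2m-s)}{s(2-m+2d)+2d^2}.$$
Their difference, multiplied by both denominators, equals
$$4smd+ms^2+2D\bigl[s(1+d)-(1-b)(m+d)\bigr].$$
This is non-negative because $s>1-b$ and $m<1$. Hence $\sigma^2\le\rho<\hat\Gamma$. In particular $s<2m<1+m$, so (19) gives $V_k\ge0$. ∎

**Proof of Theorem 4.** The strong convexity constant is now $r^2$. Put $q_k=rx_k+(1-r)v_k$. Then
$$q_{k+1}+\tilde g_k=(1-r)q_k+r^2y_k=ry_k+(1-r)bv_k.$$
Convexity of the squared norm and $2\langle g_k,y_k\rangle\ge2f_k+r^2\|y_k\|^2$ give
$$E_k\|q_{k+1}\|^2\le(1-r)\|q_k\|^2-2rf_k-2(1-r)bJ_k+(1+\sigma^2)G_k.$$

Let $\omega=\min\{4,s/(1-s)\}$, with $\omega=4$ for $s=1$. Divide (14) by $b$, noting that $a=b^2$. Bound its last two terms either by (15) or by Young's inequality. For $k\ge1$, this gives
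$$-2b\,EJ_k\le E\bigl[2f_{k-1}-2f_k-G_k-(1-\omega\sigma^2)G_{k-1}\bigr].$$
Therefore $\Phi_k=E[\|q_{k+1}\|^2+2f_k-(1-\omega\sigma^2)G_k]$ satisfies
$$\Phi_k\le(1-r)\Phi_{k-1}-\bigl(1-r-(1+\omega)\sigma^2\bigr)EG_k\le(1-r)\Phi_{k-1}.$$
By (9) and $s\le1$, we have $\Phi_k\ge E\|q_{k+1}\|^2$. Also $\Phi_0\le C\|z_0\|^2$. Since $x_k=(1-r)x_{k-1}+q_k$ and $1-r<\sqrt{1-r}$, the bound for $\mu=0$ follows. Lemma 2(ii) covers $\mu>0$. ∎

### B.2 Divergence of the average

**Lemma 3.** *If $0<\lambda(1+2c)<2(1+b)$, then $A_\lambda$ has spectral radius below one, and*
$$\sum_{j\ge0}(C_\lambda A_\lambda^jB)^2=1/\Gamma(\lambda).$$

**Proof.** The characteristic polynomial has value $\lambda>0$ at $1$, value $2(1+b)-\lambda(1+2c)>0$ at $-1$, and constant term $b-c\lambda<1$. Jury's criterion gives stability.

Take $s=\lambda$ and $f=\frac s2\|y\|^2$. Then (10)–(12) are equalities, so (18) is an equality whatever the sign of $\alpha$. Its noise-free version says that the quadratic form (17) satisfies
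$$V(A_sz)=V(z)-\frac{K\Gamma}{1+b}\|C_sz\|^2.$$
Since $V(B)=K/(1+b)$, summing along $z=A_s^jB$ proves the formula. ∎

**Remark 1.** By (6), $\Gamma(\lambda)$ decreases in $\lambda$. For a quadratic in $\mathcal F_n$ and $\mu=0$, apply Lemma 3 in each eigendirection. Orthogonality of the $\xi_k$ in $L^2$ gives
$$\sum_{k\le j}EG_k\le C\|z_0-z^e\|^2+\frac{\sigma^2}\Gamma\sum_{k\le j}EG_k .$$
Thus (5) holds on all quadratics when $\sigma^2<\Gamma$.

**Proof of Theorem 3.** *Step 1: growth of a first moment.* Let $t_0=\lfloor(n-C_1)/\Gamma\rfloor$ and $\sigma_0^2=(n+1)/t_0$, with $C_1$ chosen below. For large $n$ we have $\sigma_0^2\in[\Gamma,2\Gamma]$.

The function $H(\Lambda)=\sum_j\Lambda^{-2j-2}(C_sA_s^jB)^2$ is Lipschitz on $[1,\infty)$ and decreases from $1/\Gamma$ to $0$. Choose $\Lambda$ with $H(\Lambda)=\sigma_0^{-2}$. Then $\Lambda\ge1+c_1C_1/n$, where $c_1>0$ depends only on $s,b,c$. Define a seminorm by
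$$|z|^2=\sum_{j\ge0}\Lambda^{-2j-2}\|C_sA_s^jz\|^2.$$
It satisfies $|A_sz|^2+\|sy\|^2=\Lambda^2|z|^2$ and $|B\xi|^2=\|\xi\|^2/\sigma_0^2$.

Use $t_0$ directions, and put $\xi=(W-\mathrm I)sy$ and $Q=|A_sz-B\xi|^2$. We can write
$$Q=|A_sz|^2-2\langle w,\xi\rangle+\|\xi\|^2/\sigma_0^2,\qquad\|w\|\le|A_sz|/\sigma_0,$$
with $w$ deterministic. Lemma 1 gives $EQ=\Lambda^2|z|^2$ and $\operatorname{Var}Q\le C_2(EQ)^2/n$, where $C_2$ depends only on $\Gamma$. Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$,
$$E|A_sz-B\xi|\ge\Lambda_1|z|,\qquad\Lambda_1=\Lambda\Bigl(1-\frac{C_2}{2n}\Bigr).\tag{20}$$
Choose $C_1>C_2/c_1$. Then $\Lambda_1>1$ for all $n\ge n_1$, say.

The matrix $W$ for $t_0$ directions is the average of the corresponding matrices over all subsets of $t\le t_0$ directions. By convexity of the seminorm, (20) also holds for every $t\le t_0$. Take $C_0=\max\{C_1,n_1\}$.

*Step 2: transfer to the mean.* The function $x^{(1)}\|x\|$ is $C^1$, and its Hessian has norm at most $3$ away from the origin. After our rescaling, $f_\eta$ therefore has curvature in $[s-6\eta,s]$ and minimiser $0$. It lies in the class for small $\eta$. Moreover,
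$$\|\nabla f_\eta(y)-sy\|\le6\eta\|y\|\le6\eta\Lambda|z|/s.$$
By (20) and Lemma 1,
$$E|z_{k+1}|\ge(\Lambda_1-C\eta)E|z_k|-C\mu,$$
where $C$ may now depend on $n$ and $t$. Since $|z_0|>0$, the sequence $E|z_k|$ grows exponentially for small $\eta$ and then small $\mu$.

The matrix $A_s$ is stable, and $E\|\tilde g_k-sy_k\|\le C(E\|y_k\|+\mu)$. This growth therefore forces $\limsup_k(E\|y_k\|)^{1/k}>1$.

Finally, $\partial_1(x^{(1)}\|x\|)\ge\|x\|$ and $E_u\|y+\mu u\|\ge\|y\|$. Averaging the first coordinate of the velocity update gives
$$b\,\bar v_k^{(1)}-\bar v_{k+1}^{(1)}-(s-3\eta)\bar y_k^{(1)}\ge\eta\,E\|y_k\|.$$
Hence $\limsup_k\|\bar z_k\|^{1/k}>1$. ∎

## Appendix C. Proofs of Section 3.3 and Theorem 1

We first build a periodic solution of the large-$n$ dynamics at $b=1$. Three coordinates are described directly. The others are described by the $2\times2$ Gram matrix $\Sigma_k$ of their position and velocity. Given curvatures $\lambda_k$, define
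$$\mathcal L_k\Sigma=A_{\lambda_k}\Sigma A_{\lambda_k}^\top+\rho\lambda_k^2\,\Sigma_{11}\,BB^\top.$$
These maps preserve the positive semidefinite order.

**Lemma 4.** *Let $b=1$, $s_1>0$, $\rho>0$ and $2c-1<\rho<2c$. For some $N$ there are $N$-periodic sequences $y_k^\circ,v_k^\circ,g_k^\circ\in\mathbb R^3$, $\lambda_k\in(0,s_1)$, $\Sigma_k\succ0$ and $F_k\in\mathbb R$ with the following properties.*

*(i) The sequences $y_k^\circ,v_k^\circ,g_k^\circ$ have mean zero and solve (7) with $\tilde g_k=g_k^\circ$. Moreover, $v_k^\circ\ne0$ for all $k$.*

*(ii) $\Sigma_{k+1}=\mathcal L_k\Sigma_k+\rho\|g_k^\circ\|^2BB^\top$, and $\mathcal L_{N-1}\cdots\mathcal L_0$ has spectral radius below one on symmetric matrices.*

*(iii) Put $r_k=\sqrt{(\Sigma_k)_{11}}$, $Y_k=(y_k^\circ,r_k)$, $Q_k=(g_k^\circ,\lambda_kr_k)$ and $P_k=Y_k-Q_k/s_1$. Then*
$$F_j-F_k-\langle Q_k,P_j-P_k\rangle>0\qquad(j\not\equiv k\bmod N).\tag{21}$$

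**Proof.** Put $\delta_0=c-\rho/2\in(0,1/2)$. Dots denote derivatives in a variable $\tau$ of period one. Unmarked integrals and sums run over one period.

*Step 1: profiles.* Choose a smooth function $\ell\ge1$ of period $1/2$ with $\int\ell^{3/2}\le2$. A narrow peak allows $\ell(0)$ to be arbitrarily large. For odd $q$, let
$$\varphi(\tau)=\bigl(\alpha_q\cos^q2\pi\tau,\;q^{-1}\cos2\pi\tau,\;q^{-1}\sin2\pi\tau\bigr),\qquad G=\|\varphi\|^2,$$
where $\alpha_q>0$ gives the first coordinate unit $L^2$ norm. Let $S>0$ be the periodic solution of
$$\dot S=-\delta_0\ell S+\frac{\rho G}{2\sqrt\ell}.\tag{22}$$
Variation of constants gives
$$\max S\le\frac{\rho}{2(1-e^{-\delta_0})}\int\frac G{\sqrt\ell}.$$
As $q\to\infty$, we have $\int G\to1$ and $\int G/\sqrt\ell\to\ell(0)^{-1/2}$. We can therefore fix first $\ell$ and then $q$ so that
$$\theta_\infty:=\frac12-\delta_0-\delta_0\frac{\int\ell^{3/2}S}{\int G}\in(0,1).\tag{23}$$

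Let $\chi$ be the mean-zero periodic solution of $\ddot\chi=-\varphi$. We claim that
$$\langle\dot\varphi,\dot\chi\rangle\ge q^{-2},\qquad\int_\tau^{\tau'}\langle\varphi(u)-\varphi(\tau),\dot\chi(u)\rangle\,du>0\quad(\tau'-\tau\notin\mathbb Z).\tag{24}$$
The first coordinates of $\varphi$ and $\chi$ are both even and decreasing on $[0,1/2]$. Hence $\varphi^{(1)}$ is an increasing function of $\chi^{(1)}$, and this coordinate contributes non-negatively to both expressions. In the other two coordinates $\chi=\varphi/(4\pi^2)$ runs round a circle. They contribute $q^{-2}$ to the first expression, and a positive multiple of the squared chord length to the second. This proves (24).

For large $N$, set
$$g_k^\circ=\varphi(k/N),\qquad\lambda_k=\ell(k/N)/N.$$
For $N>q$ the sequence $g_k^\circ$ has mean zero, so (7) has a unique mean-zero periodic solution. It satisfies $v_k^\circ=N\dot\chi(k/N)+O(1)$, which proves (i). All error terms in this proof are uniform in the indices as $N\to\infty$.

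*Step 2: the Gram matrices.* We use the classical method of averaging for a slowly varying oscillator. Let $\varepsilon=N^{-1/2}$, evaluate profiles at $k/N$, and set
$$\tilde\Sigma_k=D_k\Sigma_kD_k,\qquad D_k=\operatorname{diag}(\varepsilon^2\ell^{1/4},\varepsilon\ell^{-1/4}).$$
Write $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, $Z=E_1-E_2$, and
$$\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The recursion in (ii) becomes
$$\tilde\Sigma_{k+1}=\tilde A_k\tilde\Sigma_k\tilde A_k^\top+\rho\bigl(\ell^{3/2}(\tilde\Sigma_k)_{11}+G\bigr)\bigl(\varepsilon^2\ell^{-1/2}E_2+O(\varepsilon^3)\bigr),\tag{25}$$
where
$$\tilde A_k=\mathrm I+\varepsilon\sqrt\ell\,\Omega+\varepsilon^2\Bigl(\frac{\dot\ell}{4\ell}Z-(1+c)\ell E_1\Bigr)+O(\varepsilon^3).$$
Insert $\Theta_k=S\,\mathrm I+\varepsilon\psi X$, with $\psi$ smooth and periodic. Since $\Omega X+X\Omega^\top=2Z$, the right side of (25) equals
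$$\Theta_k+\varepsilon^2\Bigl[S\Bigl(\ell\,\mathrm I+\frac{\dot\ell}{2\ell}Z-2(1+c)\ell E_1\Bigr)+2\sqrt\ell\,\psi Z+\rho\Bigl(\ell S+\frac G{\sqrt\ell}\Bigr)E_2\Bigr]+O(\varepsilon^3).$$
The bracket is diagonal, and half its trace is the right side of (22). Choose $\psi$ to cancel its traceless part. Then $\Theta_k$ solves (25) up to $O(\varepsilon^3)$.

Repeat the calculation with $G=0$, replacing $S$ by the positive periodic solution of $\dot S_0=-\delta_0\ell S_0+1$. This gives periodic matrices $\Theta_k^0=S_0\mathrm I+O(\varepsilon)$ such that the linear part $\tilde{\mathcal L}_k$ of (25) satisfies
$$\tilde{\mathcal L}_k\Theta_k^0\preceq\Theta_{k+1}^0-\tfrac12\varepsilon^2\mathrm I .$$
Since $\tilde{\mathcal L}_k$ preserves order, its product over a period is a strict contraction in the norm $\inf\{x:\pm\Sigma\preceq x\Theta_0^0\}$. Thus (25) has a unique periodic solution, and it attracts all others.

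For a large constant $C$, the inequalities $\pm(\tilde\Sigma_k-\Theta_k)\preceq C\varepsilon\Theta_k^0$ are preserved by (25). They therefore hold for the periodic solution. Hence $\tilde\Sigma_k=S\,\mathrm I+O(\varepsilon)$, which proves (ii).

Substituting this estimate into (25) gives $\Delta\tilde\Sigma_k=O(\varepsilon^2)$. Consequently
$$r_k^2=N^2\bigl(S/\sqrt\ell+o(1)\bigr),\qquad\Delta r_k=O(1),\qquad\Delta(\lambda_kr_k)=O(1/N).\tag{26}$$

*Step 3: balance over a period.* Put $a_{il}=\langle\Delta Q_i,\Delta P_l\rangle$. By (26),
$$a_{il}=\langle\dot\varphi(i/N),\dot\chi(l/N)\rangle+O(1/N),\qquad\sum_ka_{kk}=N\!\int G+O(1).\tag{27}$$
Summing $\Delta\|v_k^\circ\|^2$ over a period gives $\sum\langle g_k^\circ,v_k^\circ\rangle=\frac12\sum\|g_k^\circ\|^2$. Since $\Delta y_k^\circ=v_{k+1}^\circ-cg_k^\circ$,
$$\sum_k\langle g_{k+1}^\circ,\Delta y_k^\circ\rangle=N\Bigl(\frac12-c\Bigr)\int G+O(1).$$
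For the fourth coordinate, summation by parts, (26) and (22) give
$$\sum_k\lambda_{k+1}r_{k+1}\Delta r_k=-\frac12\sum_kr_k^2\Delta\lambda_k+O(1)=N\!\int\!\sqrt\ell\,\dot S+o(N)=N\Bigl(\frac\rho2\int G-\delta_0\int\ell^{3/2}S\Bigr)+o(N).$$
Also $\sum_k\langle Q_{k+1},\Delta Q_k\rangle=O(1)$. Thus
$$\theta:=\frac{\sum_k\langle Q_{k+1},\Delta P_k\rangle}{\sum_ka_{kk}}\longrightarrow\theta_\infty,$$
and $\theta\in(0,1)$ for large $N$ by (23).

*Step 4: function values.* Set $F_0=0$ and $\Delta F_k=\langle Q_{k+1},\Delta P_k\rangle-\theta a_{kk}$. The choice of $\theta$ makes $F_k$ periodic. The left side of (21) equals
$$\sum_{k\le i<l<j}a_{il}+(1-\theta)\sum_{k\le l<j}a_{ll}\quad(j>k),\qquad\quad\sum_{j\le l<i<k}a_{il}+\theta\sum_{j\le l<k}a_{ll}\quad(j<k).$$
By periodicity we may assume $0<|j-k|\le N/2$. By (24) and (27), there is $\tau_0>0$ such that every term is positive when $|j-k|\le\tau_0N$. For the remaining pairs, the expression is
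$$N^2\int_{k/N}^{j/N}\langle\varphi(u)-\varphi(k/N),\dot\chi(u)\rangle\,du+O(N).$$
By (24) and compactness, these integrals have a positive lower bound independent of $N$. This proves (iii). ∎

**Proof of Theorem 5.** *Step 1: perturbing the cycle.* Apply Lemma 4 with $c=c_0$ and $s_1=s_0/2$. Keep $N,g_k^\circ,\lambda_k,F_k$ fixed. The periodic solutions in (i) and (ii) depend continuously on $(b,c)$ near $(1,c_0)$, and all the strict inequalities persist. For small $\epsilon<\min_k\lambda_k$, (21) also holds with
$$\hat Q_k=Q_k-\epsilon Y_k,\qquad\hat P_k=Y_k-\hat Q_k/s_1$$
in place of $Q_k,P_k$, throughout the stated parameter range. The fourth coordinates of $\hat Q_k$ and $\hat P_k$ are positive. We may also assume $\Gamma(\epsilon)>\rho$, since (6) gives $\Gamma(\epsilon)\ge2c_0-O(\epsilon)$.

Fix such parameters. All constants below are independent of $n$.

*Step 2: the objective.* Put $\omega_k=\hat Q_k^{(4)}/\hat P_k^{(4)}$. Let $H$ be the Huber function on $\mathbb R^4$ of radius $\eta$. It is convex and $\eta$-Lipschitz, and equals $\frac12\|p\|^2$ for $\|p\|\le\eta$. Define
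$$\Psi(p)=\max_k\bigl\{F_k+\langle\hat Q_k,p-\hat P_k\rangle+\omega_kH(p-\hat P_k)\bigr\}.$$
For small $\eta$, only the $k$th term attains the maximum near $\hat P_k$, and every term increases in $p^{(4)}$.

Split vectors in $\mathbb R^n$ as $y=(y',y'')\in\mathbb R^3\times\mathbb R^{n-3}$. Then $p\mapsto\Psi(p',\|p''\|)$ is convex and Lipschitz on $\mathbb R^n$. Set
$$f(y)=\frac\epsilon2\|y\|^2+\min_{p\in\mathbb R^n}\Bigl\{\Psi(p',\|p''\|)+\frac{s_1}2\|y-p\|^2\Bigr\}.$$
The second term is a Moreau envelope. Hence $f$ is $\epsilon$-strongly convex and $(s_1+\epsilon)$-smooth, so it lies in the rescaled class. Moreover,
$$\|\nabla f(y)-\epsilon y\|\le C,\qquad\|x^*\|\le C/\epsilon.\tag{28}$$

When $(p',\|p''\|)$ is near $\hat P_k$, the function $\Psi(p',\|p''\|)$ has gradient $(\hat Q_k'+\omega_k(p'-\hat P_k'),\ \omega_kp'')$. We also have $s_1\omega_k/(s_1+\omega_k)=\lambda_k-\epsilon$. The optimality condition for the envelope therefore gives
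$$\nabla f(y)=\bigl(g_k^\circ+\lambda_k(y'-y_k^\circ),\ \lambda_ky''\bigr)\tag{29}$$
whenever $(y',\|y''\|)$ lies in a fixed neighbourhood of $Y_k$.

*Step 3: trapping.* Start with $(y_0',v_0')=(y_0^\circ,v_0^\circ)$, and choose $y_0'',v_0''$ with Gram matrix $\Sigma_0$. Then $\|z_0-z^e\|\le C$. Define
$$d_k=(y_k'-y_k^\circ,\ v_k'-v_k^\circ),\qquad T_k=\operatorname{Gram}(y_k'',v_k'')-\Sigma_k.$$
While these deviations are small, (29) applies and the state is bounded.

Fix a small $\eta_1>0$, let $\mu\le\eta_1n^{-3/2}$, and note that $\sigma^2\to\rho$. By Lemma 1, outside an event of conditional probability at most $e^{-c_2n}$, each of
$$\|R_k\|,\quad\|\xi_k'\|,\quad|\langle\xi_k'',y_k''\rangle|,\quad|\langle\xi_k'',v_k''\rangle|,\quad\bigl|\|\xi_k\|^2-\rho\|\nabla f(y_k)\|^2\bigr|$$
is $O(\eta_1)$. Here $c_2>0$ depends on $\eta_1$, and $n$ is large. In that case (7) and (29) give
$$d_{k+1}=A_{\lambda_k}d_k+O(\eta_1),\qquad T_{k+1}=\mathcal L_kT_k+O(\|d_k\|+\eta_1).$$
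The second periodic linear system is exponentially stable by Lemma 4(ii). So is the first, because $A_{\lambda_k}\Sigma A_{\lambda_k}^\top\preceq\mathcal L_k\Sigma$ for $\Sigma\succeq0$.

By induction, $\|d_k\|+\|T_k\|\le C\eta_1$ until the first exceptional event, provided that $\eta_1$ is small enough for (29) to remain valid. The probability of an exceptional event before time $k$ is at most $ke^{-c_2n}$.

*Step 4: passing to the average.* Write $z_{k+1}=A_\epsilon z_k-B(\xi_k+e_k)$. By (28) and Lemma 1, $\|e_k\|_{L^2}\le C$. Lemma 3 and orthogonality of the $\xi_j$ give
$$\|\epsilon y_k\|_{L^2}\le C+\frac{\sigma}{\sqrt{\Gamma(\epsilon)}}\max_{j<k}\|\epsilon y_j\|_{L^2}.$$
For large $n$, the last coefficient is bounded by a constant below one. Thus $\|y_k\|_{L^2}$ is bounded uniformly in $k$ and $n$. So is $\|v_k\|_{L^2}$, because $b<1$. The Cauchy–Schwarz inequality now gives
$$\|Ev_k'-v_k^\circ\|\le C\eta_1+C\sqrt{ke^{-c_2n}} .$$
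For small $\eta_1$, large $n$ and $k\le e^{c_2n/2}$, this is less than $\frac12\min_j\|v_j^\circ\|$. The velocity component of $z^e$ is zero, so
$$\|\bar z_k-z^e\|\ge\tfrac12\min_j\|v_j^\circ\|>0.$$
Any sufficiently small $\delta$ now has the required properties. Letting $n\to\infty$ with $\mu n^{3/2}\to0$ contradicts (4), so $\Gamma^\star\le\rho$. ∎

**Proof of Theorem 1.** If $n\ge n_0$ and $n/t\le\rho$, then $\sigma^2\le\rho(1+1/n_0)$. Theorem 2 therefore gives the lower bounds on $\Gamma^\star$. If $\rho>\Gamma$, Theorem 3 applies to $t=\lceil n/\rho\rceil$ for all large $n$, so $\Gamma^\star\le\Gamma$.

For sharpness, take NAG with a fixed small $s$, and let $b\to1$ and $h\beta\to0$. Then $\Gamma\to(4-3s)/(2+3s)$, while Theorem 5 with $c_0=1$ gives $\limsup\Gamma^\star\le1$. As $s\to0$, the difference approaches $1$. ∎

**Proof of Corollary 1.** Let $\zeta_1,\zeta_2$ be the eigenvalues of $A_{h\beta}$. Then
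$$(1-\zeta_1)(1-\zeta_2)=h\beta,\qquad(1-\zeta_1)+(1-\zeta_2)=1-b+(1+b)h\beta.$$
By assumption $|1-\zeta_i|\ge c_3\kappa^{-1/2}$ for some $c_3>0$, so $hL\ge c_3^2$. By (3), $h\beta<2/\kappa$. The product identity then gives $|1-\zeta_i|=O(\kappa^{-1/2})$, and the sum identity gives $b\to1$. Apply Theorem 5 with $c_0=1$, $s_0=c_3^2$ and any $\rho\in(1,2)$.

For the converse, fix $s<1-\rho$ and apply Theorem 4 for large $\kappa$. ∎
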